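# Concurrent time series: the exact Lipschitz threshold for learning a model of competition

Claude

*Autonomous unpublished manuscript*

## Abstract

In Garnier's model of competition, a total demand is shared between $d$ Poisson time series according to weights, and each weight is a $\tau$-Lipschitz function of the last market share of its product. For a constant demand, the known risk bound requires $\tau<1/3$. This article finds the value at which such bounds stop being possible. If the total weight is at least $W$, this value is $\tau_c=(1+W)/r$, where $r$ is the positive root of an explicit polynomial. As $W$ grows, $r$ tends to the golden ratio for three products and to the tribonacci constant for four.

Below $\tau_c$, empirical risk minimization over a finite class has excess risk $O(\sqrt{s/n}+s/n)$ after $n$ dates, uniformly in $d$ and $W$. Here $s$ bounds the demand and the initial sales, and the demand varies within a bounded ratio. Above $\tau_c$, we build two models, with periodic promotions and a random initial state, on which no estimator can guarantee an excess risk $o(s)$ before exponentially many dates. For nondecreasing weight functions, the threshold is $1+W$. The critical values themselves are left open.

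## 1 Introduction

Products sold on the same marketplace take sales from one another. Garnier [Gar20] describes this with a weight function $\phi$, which gives each product a competitiveness from its last market share and its covariates. He bounds the risk of learning $\phi$ under a contraction condition: the Lipschitz constant $\tau$ of $\phi$ must be below $1/3$ when the demand is constant.

The model is meant to be used with a large total weight. In that case, a function of slope $1/3$ leaves almost no role to past sales. We therefore ask how large $\tau$ may be when the total weight is at least $W$.

Set $q=W/(1+W)$, and let $r$ be the positive root of
$$r^d=1-q+q\,(r+r^2+\dots+r^{d-1}).\tag{1}$$
We show that the answer, in the worst case over the covariates, is
$$\tau_c=\frac{1+W}{r}.$$
The table compares the available conditions for a constant demand.

| Argument | Bound on $\tau$ | $d=3$, $W=99$ |
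|---|---|---|
| [Gar20, Lemma 1] | $1/3$ | 0.33 |
| Limit of a single matrix of Lipschitz coefficients | $(1+W)/(1+(d-1)q)$ | 33.6 |
| Limit of one-step $\ell^1$ contraction | $(1+W)/(1+q)$ | 50.3 |
| **Exact threshold** | $(1+W)/r$ | **62.1** |
| **Exact threshold, nondecreasing $\phi$** | $1+W$ | **100** |

Section 2 fixes the model. Section 3 proves a dimension-free risk bound below the threshold, for finite classes and a demand that varies within a bounded ratio. Section 4 constructs, above the threshold, a market with a random initial state that cannot be learned in subexponential time.

### Previous Work

The bound of [Gar20] rests on the inequalities of Dedecker and Fan [DF15] and of Alquier, Doukhan and Fan [ADF19], which need a contraction in one step. Stability conditions for count autoregressions use instead the spectral radius of a fixed nonnegative matrix [DT19, AF22, DNT23]. With the $\ell^1$ norm or with a fixed matrix, these arguments stop strictly before $\tau_c$ as soon as $W>0$.

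Sharp thresholds are known for some autonomous deterministic systems, such as affine logit responses [Wan26] and positive networks with a slope bound [Avr26]. Our threshold is of another kind, because it comes from the variation of the covariates in time.

We obtain it by computing a joint spectral radius, with the extremal norm construction of Rota and Strang [RS60]. The closest computation that we know is by Boyland and Harrington [BH11]. For a related family of matrices, they compare strategies and show that using each matrix in turn is extremal. Generalized Fibonacci numbers arise for a similar reason in polyphase merging [Knu98, §5.4.2]. The martingale decomposition, the drift argument and the two-point method used below are standard.

To our knowledge, the value of the threshold, the risk bound up to it and the matching lower bound are new.

**Notation.** We write $\|x\|=\sum_i|x_i|$. The vectors $|x|$, $x^+$, $x^-$ and inequalities between vectors are understood coordinatewise. The canonical basis is $(e_i)$.

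## 2 Model

### 2.1 Observations

We observe sales $X_t=(x_{i,t})\in\mathbb N^d$ for $t=0,\dots,n$, with $d\ge2$. The covariates $\theta_{i,t}$ and the demand $s(t)>0$ are deterministic and known. We set
$$\bar s=\sup_t s(t),\qquad \sigma=\bar s/\inf_t s(t),$$
and we assume that both are finite and that $\|X_0\|\le\bar s$ almost surely.

### 2.2 Modeling competition

For $w\in\mathbb R_+^d$, let $G(w)=w/(1+\|w\|)$. A weight function $\phi\ge0$ defines the maps
$$G_t^\phi(y)=G\big(\phi(y_1,\theta_{1,t}),\dots,\phi(y_d,\theta_{d,t})\big).$$
The sales follow
$$x_{i,t}=\epsilon_{i,t}(\lambda_{i,t}),\qquad \lambda_t=s(t)\,G_t^{\phi^*}\big(X_{t-1}/s(t-1)\big),$$
where the $\epsilon_{i,t}$ are unit Poisson processes, independent of each other and of $X_0$.

Let $\Phi(\tau,W)$ be the set of weight functions such that:

1. every $\phi(\cdot,\theta_{i,t})$ is $\tau$-Lipschitz on $\mathbb R_+$;
2. $\sum_i\phi(y_i,\theta_{i,t})\ge W$ for all $t$ and all $y\in\mathbb R_+^d$.

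Let $\Phi^\uparrow(\tau,W)$ be the subset where every $\phi(\cdot,\theta_{i,t})$ is nondecreasing. The setting of [Gar20] is $W=0$, although a lower bound on $\phi$ appears, commented out, in the source file of its Lemma 1.

### 2.3 Summary

A predictor is a sequence $f=(f_t)$ of maps from $\mathbb N^d$ to $\mathbb R^d$. As in [Gar20], its empirical risk and its risk are
$$R_n(f)=\frac1n\sum_{t=1}^n\|X_t-f_t(X_{t-1})\|,\qquad R(f)=\mathbb E[R_n(f)].$$
A weight function is identified with the predictor $f_t(x)=s(t)G_t^\phi(x/s(t-1))$. For an estimator $\hat f$, the quantity $R(\hat f)$ is thus its error on an independent trajectory.

Dividing (1) by $r^d$ shows that the positive root is unique and that $r\ge1$. Let $v=(v_0,\dots,v_{d-1})$ with $v_a=r^{-a}$. Equation (1) reads
$$r=(1-q)v_{d-1}+q(v_0+\dots+v_{d-2}).\tag{2}$$
Since $r\|v\|=r+\|v\|-v_{d-1}$, we get $r=1+q-2qv_{d-1}/\|v\|$. Hence
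$$1+q-2q/d\le r\le1+q,\tag{3}$$
and the second inequality is strict if $W>0$.

We have $r=1$ when $W=0$ or $d=2$. When $W\to\infty$, $r$ tends to the positive root of $r^{d-1}=1+r+\dots+r^{d-2}$, the $(d-1)$-bonacci constant.

## 3 Estimation risk bounds below the threshold

### 3.1 Contraction condition

We first look for a norm adapted to competition. Let $B_jx=(\sum_kx_k-2x_j)e_j$ and, for $a\in[0,1]$, let $A_j(a)=I+aB_j$. This nonnegative matrix replaces $x_j$ by $(1-a)x_j+a\sum_{k\ne j}x_k$. Write $A_j=A_j(q)$, and define
$$V_T(x)=\max_{j_1,\dots,j_T}\|A_{j_T}\cdots A_{j_1}x\|\quad(x\ge0),\qquad N(x)=\sup_{T\ge0}r^{-T}V_T(|x|),$$
with $V_0(x)=\|x\|$.

**Lemma 1.** *If $x\ge0$, $T\ge1$ and $x_i$ is a smallest coordinate of $x$, then $V_T(x)=V_{T-1}(A_ix)$. Moreover, $N$ is a norm, it is nondecreasing in $|x|$, and*
$$\|x\|\le N(x)\le d\|x\|,\qquad N(A_jx)\le rN(x)\quad(x\ge0).$$

*Proof.* Each $V_T$ is symmetric, convex, positively homogeneous and nondecreasing, and $V_T(x)=\max_jV_{T-1}(A_jx)$.

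We use the following case of weak majorization. Suppose that $x,x'\ge0$ agree outside two coordinates, where they take the values $\{a,b\}$ and $\{a',b'\}$, with $a\ge b$ and $a'\ge b'$. Then
$$a\ge a'\ \text{ and }\ a+b\ge a'+b'\quad\Longrightarrow\quad V_T(x)\ge V_T(x').\tag{4}$$
If $b'\le b$, this is monotonicity. Otherwise $(a',b')\le(a+b-b',b')$, and the last point lies on the segment from $(a,b)$ to $(b,a)$.

Fix $j\ne i$. We must show that $V_{T-1}(A_jx)\le V_{T-1}(A_ix)$. Set
$$z_k=\|x\|-2x_k,\qquad b_k=(A_kx)_k=q\|x\|+(1-2q)x_k.$$

*Case $q\ge1/2$.* Here $b_i\ge b_j$. In coordinates $i$ and $j$, the vector $A_ix$ has the values $\{b_i,x_j\}$ and the vector $A_jx$ has the values $\{b_j,x_i\}$. Symmetry and monotonicity conclude.

*Case $q<1/2$.* We use induction on $T$. For $T=1$, note that $\|A_kx\|=\|x\|+qz_k$ and $z_i\ge z_j$.

Let $T\ge2$. Since $b_j\ge(1-q)x_j+qx_i\ge x_i$, coordinate $i$ is still a smallest one in $A_jx$. By induction, $V_{T-1}(A_jx)=V_{T-2}(A_iA_jx)$. In coordinates $(i,j)$, we have
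$$A_jA_ix:\ (b_i,\ b_j+q^2z_i),\qquad A_iA_jx:\ (b_i+q^2z_j,\ b_j).$$
Now $b_j\ge b_i$ and $z_i\ge\max(z_j,0)$. The first pair therefore has the larger maximum and the larger sum. By (4),
$$V_{T-1}(A_jx)=V_{T-2}(A_iA_jx)\le V_{T-2}(A_jA_ix)\le V_{T-1}(A_ix).$$
This proves the first claim.

By (2), updating the smallest coordinate of $v$ gives a permutation of $rv$. Hence $V_T(v)=r^T\|v\|$. Each $e_i$ is dominated by a permutation of $v$, so $N(e_i)\le\|v\|\le d$. Thus $N$ is finite, and the properties of $V_T$ make it a monotone norm with $N\le d\|\cdot\|$. The term $T=0$ gives $N\ge\|\cdot\|$. Finally, $V_T(A_jx)\le V_{T+1}(x)$ gives the last inequality. ∎

For nondecreasing weight functions, we use the norm
$$N^\uparrow(x)=\|x\|+\Big|\sum_ix_i\Big|=2\max(\|x^+\|,\|x^-\|).$$

**Lemma 2.** *Let $\phi\in\Phi(\tau,W)$, $y,y'\in\mathbb R_+^d$ and $\Delta=G_t^\phi(y)-G_t^\phi(y')$. Then:*

1. $\|\Delta\|\le\tau(1-q^2)\|y-y'\|$;
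2. $N(\Delta)\le(\tau/\tau_c)\,N(y-y')$;
3. *if $\phi\in\Phi^\uparrow(\tau,W)$, then* $N^\uparrow(\Delta)\le\frac{\tau}{1+W}N^\uparrow(y-y')$.

*Proof.* Let $w,w'$ be the two weight vectors and $h=w-w'$, so that $|h|\le\tau|y-y'|$. On the segment $[w',w]$, the total weight is at least $W$. The vector $\Delta$ is the average, along this segment, of
$$Jh=(1-q')\Big(h-p\sum_kh_k\Big),\tag{5}$$
where $p$ is the value of $G$ at the current point and $q'=\|p\|\in[q,1)$. Coordinate by coordinate,
$$|Jh|\le(1-q')\Big(|h|+\sum_jp_jB_j|h|\Big).$$
The right side is a convex combination of the vectors $(1-q')A_j(q')|h|$, with coefficients $p_j/q'$ (arbitrary ones if $q'=0$).

For $x\ge0$, we have $\|A_j(q')x\|\le(1+q')\|x\|$. This gives point 1. It also gives point 2 when $q=0$, since then $N=\|\cdot\|$ and $\tau_c=1$.

Suppose that $q>0$. Write $1-q'=(1-q)^k(1-\alpha q)$, with $k\ge1$ an integer and $\alpha\in[0,1]$. Since $B_j^2=-B_j$, we have $A_j(a)A_j(b)=A_j(a+b-ab)$. Therefore
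$$A_j(q')=A_j^k\big((1-\alpha)I+\alpha A_j\big).$$
By (3), $r-1\le q$ and $(1-q)r\le1$. Lemma 1 then gives, for $x\ge0$,
$$(1-q')N(A_j(q')x)\le\big((1-q)r\big)^k(1-\alpha q)(1+\alpha q)N(x)\le(1-q)r\,N(x).$$
As $(1-q)r=1/\tau_c$, point 2 follows.

For point 3, monotonicity gives $h^\pm\le\tau(y-y')^\pm$, so $N^\uparrow(h)\le\tau N^\uparrow(y-y')$. By symmetry, assume that $H=\sum_kh_k\ge0$. The positive part of $h-Hp$ has norm at most $\|h^+\|$. Its negative part has norm at most $\|h^-\|+H=\|h^+\|$. Hence $N^\uparrow(Jh)\le(1-q)N^\uparrow(h)$. ∎

Formula (5) also explains the second and third lines of the table. At $w=We_i$, a change of $w_k$ with $k\ne i$ moves $G_k$ at rate $1-q$ and $G_i$ at rate $-q(1-q)$. The constant of point 1 is thus optimal. Likewise, a single matrix of Lipschitz coefficients valid for the whole class has spectral radius at least $\tau(1-q)(1+(d-1)q)$. By (3), the $\ell^1$ condition becomes sharp as $d\to\infty$.

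Lemma 2 concerns conditional means. It does not directly give the contraction required in [ADF19], because the Poisson noise can increase the expectation of $N$. The next lemma replaces that condition. For some $\rho\in(0,1)$, we assume:

**(H)** Either $\phi^*\in\Phi(\rho\tau_c,W)$, or $\phi^*\in\Phi^\uparrow(\rho(1+W),W)$.

**Lemma 3.** *Under (H), there is a constant $K$, depending only on $\rho$ and $\sigma$, such that two copies of the chain, started from $x,x'\in\mathbb N^d$ at any date $t_0$ and driven by the same Poisson processes, satisfy*
$$\sum_{t\ge t_0}\mathbb E\|X_t-X_t'\|\le K\|x-x'\|.$$

*Proof.* Let $D_t=X_t-X'_t$ and $m_t=\lambda_t-\lambda'_t$. Given the past $\mathcal F_{t-1}$ of both copies, the coordinates of $D_t$ are independent. The $i$-th one is a Poisson variable of mean $|m_{i,t}|$, multiplied by the sign of $m_{i,t}$.

Set $\bar\rho=(1+\rho)/2$ and $L=(4/(1-\rho))^{3/2}$. We claim that there is a norm $M$, with $\|\cdot\|\le M\le L\|\cdot\|$, for which every $G_t^{\phi^*}$ is $\bar\rho$-Lipschitz and
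$$\mathbb E[M(D_t)\mid\mathcal F_{t-1}]\le M(m_t)+L\sqrt{\|m_t\|}.\tag{6}$$
There are three cases.

- In the nondecreasing case, take $M=N^\uparrow$. Inequality (6) holds because $\|D_t\|$ has conditional mean $\|m_t\|$ and $\sum_iD_{i,t}$ has conditional variance $\|m_t\|$.
- Otherwise, if $d\ge4/(1-\rho)$, take $M=\|\cdot\|$. By Lemma 2 and (3), the Lipschitz constant is at most $\rho(1+q)/r\le\rho(1+2/d)\le\bar\rho$.
- Otherwise, take $M=N$. The conditional mean of $N(D_t-m_t)$ is at most $d\sum_i\sqrt{|m_{i,t}|}\le d^{3/2}\sqrt{\|m_t\|}$, and $d^{3/2}\le L$.

Let $U_t=\bar sM(D_t)/s(t)$. Then
$$\|D_t\|\le U_t\le\sigma L\|D_t\|,\qquad \|m_t\|\le\bar sM(m_t)/s(t)\le\bar\rho\,U_{t-1}.$$
It follows that
$$\mathbb E[U_t\mid\mathcal F_{t-1}]\le\bar\rho U_{t-1}+\sigma L\sqrt{U_{t-1}},\qquad \mathbb P(U_t=0\mid\mathcal F_{t-1})=e^{-\|m_t\|}\ge e^{-U_{t-1}}.$$
So large differences shrink, and small ones have a chance to vanish. To combine the two effects, set
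$$\beta=\frac{1-\bar\rho}2,\qquad u_0=\Big(\frac{\sigma L}{\beta}\Big)^2,\qquad C=\sigma L\sqrt{u_0}\,e^{u_0},\qquad \Psi_t=U_t+C\,\mathbf 1_{U_t>0}.$$

- If $U_{t-1}\ge u_0$, the conditional mean of $\Psi_t$ is at most $(\bar\rho+\beta)U_{t-1}+C$.
- If $0<U_{t-1}<u_0$, it is at most $\bar\rho U_{t-1}+\sigma L\sqrt{u_0}+C(1-e^{-u_0})=\bar\rho U_{t-1}+C$.
- If $U_{t-1}=0$, then $\Psi_t=0$.

In all cases, $\mathbb E[\Psi_t\mid\mathcal F_{t-1}]\le\Psi_{t-1}-\beta U_{t-1}$. Summing gives $\beta\sum_{t\ge t_0}\mathbb EU_t\le\Psi_{t_0}$. Distinct integer vectors are at distance at least $1$, so $\Psi_{t_0}\le(\sigma L+C)\|x-x'\|$. We take $K=(\sigma L+C)/\beta$. ∎

### 3.2 Risk bounds on the empirical risk estimator

Let $S$ be a finite subset of $\Phi(1+W,W)$, which need not contain $\phi^*$. Let $\hat\phi$ minimize $R_n$ over $S$.

**Theorem 1.** *Assume (H), $\sigma<\infty$ and $\|X_0\|\le\bar s$. Let $K=K(\rho,\sigma)$ be the constant of Lemma 3, let $\delta\in(0,1)$ and set $\ell=\log(2|S|/\delta)$. With probability at least $1-\delta$,*
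$$R(\hat\phi)\le\min_{\phi\in S}R(\phi)+6\sigma K\left(\sqrt{\frac{2\bar s\,\ell}{n}}+\frac{\ell/3+2\bar s}{n}\right).$$

**Remark 1.** The leading term is $\sqrt{\bar s/n}$, against $d\bar s/\sqrt n$ in [Gar20]. Variations of the demand affect the constant but not the threshold. Our $K$ is very large and has not been optimized. When $\rho_1=\tau(1-q^2)<1$ for the slope $\tau$ of $\phi^*$, the choice $M=\|\cdot\|$ gives directly $K=\sigma/(1-\rho_1)$.

**Remark 2.** The bound in [Gar20] has no term in $|S|$, because its proof moves a supremum over $S$ outside a probability. We do not use that step.

*Proof.* Fix $\phi\in S$. By point 1 of Lemma 2, its predictor is $2\sigma$-Lipschitz. Hence $F=nR_n(\phi)/(3\sigma)$ is $1$-Lipschitz in each of $X_0,\dots,X_n$.

Let $g_t(x_0,\dots,x_t)$ be the expectation of $F$ when the first values are $x_0,\dots,x_t$ and the chain continues from $x_t$. By Lemma 3, $g_t$ is $K$-Lipschitz in $x_t$. In particular, $|g_0(X_0)-\mathbb EF|\le2K\bar s$.

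Given the past, $X_t$ has independent Poisson coordinates of total mean at most $\bar s$. We apply Lemma 4 of the Appendix to each increment of the martingale $g_t(X_0,\dots,X_t)$. For $|u|<3/K$, this gives
$$\log\mathbb E\,e^{u(F-g_0(X_0))}\le n\bar s\big(e^{K|u|}-1-K|u|\big)\le\frac{n\bar sK^2u^2}{2(1-K|u|/3)}.$$
By the Chernoff bound [BLM13, §2.4], with probability at least $1-2e^{-\ell}$,
$$|F-\mathbb EF|\le K\big(\sqrt{2n\bar s\ell}+\ell/3+2\bar s\big).$$
We conclude with a union bound over $S$ and the inequality $R(\hat\phi)-\min_SR\le2\max_S|R_n-R|$. ∎

## 4 Lower bound above the threshold

### 4.1 A market with rotating promotions

The extremal sequence of Lemma 1 updates the coordinates in turn. We realize it by promoting the products in turn. We write $\mathbb P_k$ and $R^{(k)}$ for the law and the risk when $\phi^*=\phi_k$.

**Theorem 2.** *Let $d\ge2$, $W\ge0$ and $\tau>\tau_c$. There are constants $c,s_0>0$, periodic covariates and two functions $\phi_1,\phi_2\in\Phi(\tau,W)$ with the following property. For every constant demand $s\ge s_0$, there is a law of $X_0$, carried by two points of norm at most $s$, such that for all $2\le n\le e^{cs}$ and every estimator $\hat f$ built from $X_0,\dots,X_n$,*
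$$\max_{k\in\{1,2\}}\mathbb P_k\Big(R^{(k)}(\hat f)\ge R^{(k)}(\phi_k)+cs\Big)\ge\frac3{16}.$$
*If $\tau>1+W$, the same holds with $\phi_1,\phi_2\in\Phi^\uparrow(\tau,W)$.*

**Remark 3.** The estimator may know $\phi_1$ and $\phi_2$, and may return any predictor. The zero predictor has risk at most $s$, so $cs$ is the trivial order. In particular, no bound of the form $\mathrm{poly}(s)/\sqrt n$ holds above the threshold, even for $|S|=2$.

**Remark 4.** The exponential order is the right one. For any $\tau$, two coupled copies both sell nothing at the next date with probability at least $e^{-2s}$. The conclusion of Lemma 3 therefore always holds with $K=1+2se^{2s}$. The proof of Theorem 1 then shows that $e^{O(s)}$ dates suffice in this example.

*Proof.* **Two regimes.** The age of product $i$ at date $t$ is $a=(t-i)\bmod d$, and the product of age $0$ is promoted. The covariate $\theta_{i,t}$ is the pair formed by the age and the parity of $t$. We order all vectors by age, with indices modulo $d$. A product of age $a$ had age $a-1$ at the previous date.

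Define $h$ by $h_0=-v_{d-1}$ and $h_a=v_{a-1}$ for $1\le a\le d-1$. For $\eta>0$, let
$$w^0=(W+\eta v_{d-1})e_0,\qquad w^1=w^0+\eta h,\qquad p^b=G(w^b).$$
Both weight vectors are nonnegative, and their coordinate $0$ is at least $W$.

We apply (5) at the point $We_0$, where $p=qe_0$. For $a\ge1$,
$$(Jh)_a=(1-q)v_{a-1}=(1-q)rv_a.$$
For $a=0$, equation (2) gives
$$(Jh)_0=-(1-q)\Big((1-q)v_{d-1}+q\sum_{a\le d-2}v_a\Big)=-(1-q)rv_0.$$
Hence, for every $a$, as $\eta\to0$,
$$|p^1_a-p^0_a|=\eta v_a/\tau_c+O(\eta^2),\qquad |w^1_a-w^0_a|=\eta v_{a-1}.$$
Since $\tau>\tau_c$, we can fix $\eta$, and then $\gamma\in(0,1)$, such that for every $a$,
$$|w^1_a-w^0_a|+\gamma\le\tau\big(|p^1_{a-1}-p^0_{a-1}|-4\gamma\big).\tag{7}$$

Let $w^2=w^1+\gamma e_1$, $p^2=G(w^2)$ and $\zeta=\|p^2-p^1\|$. The map $G$ is injective, and it is $1$-Lipschitz by the proof of Lemma 2. So $0<\zeta\le\gamma$.

**The weight functions.** For $b\in\{0,1\}$, let $I^b_a=[p^b_a-2\gamma,\,p^b_a+2\gamma]$. For a product of age $a$, we define $\phi_k$ as follows:

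- on $I^0_{a-1}$, it equals $w^0_a$;
- on $I^1_{a-1}$, it equals $w^1_a$ at odd dates and $w^k_a$ at even dates;
- it is affine between these two intervals and constant beyond them.

By (7), the intervals are disjoint and $\phi_k$ is $\tau$-Lipschitz. The promoted product always has weight at least $W$. Thus $\phi_k\in\Phi(\tau,W)$.

**Persistence of the regimes.** Say that $X_t$ is in regime $b$ if, for each $a$, the share of the product of age $a$ lies in $I^b_a$. If $X_{t-1}$ is in regime $0$, then $\lambda_t=sp^0$. If it is in regime $1$, then $\lambda_t=sp^1$ for odd $t$ and $\lambda_t=sp^k$ for even $t$.

In each case, every coordinate of $\lambda_t/s$ is within $\gamma$ of the center of its interval. A Poisson variable of mean at most $s$ deviates from its mean by more than $\gamma s$ with probability at most $2e^{-\gamma^2s/3}$, by Bernstein's inequality. The chain therefore leaves its regime with probability at most $2de^{-\gamma^2s/3}$ at each date.

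Let $X_0=\lfloor sp^b\rfloor$, where $b$ is uniform on $\{0,1\}$. Set $c=\min(\gamma^2/4,\zeta/48)$. Choose $s_0$ such that, for $s\ge s_0$,
$$s\ge1/\gamma,\qquad 2de^{-\gamma^2s/12}\le1/4,\qquad\sqrt{ds}\le s\zeta/48.$$
Then $X_0$ is in regime $b$. For $n\le e^{cs}$, under either model and for each $b$, the whole trajectory stays in regime $b$ with probability at least $3/8$.

**No predictor suits both models.** Fix a predictor $f$ and an even date $t\in[2,n]$. Under either model, $X_{t-2}$ is in regime $1$ with probability at least $3/8$. In that case, since $t-1$ is odd, $X_{t-1}$ has the product Poisson law $\mu$ of mean $sp^1$, whatever $k$ is.

So the law of $X_{t-1}$ dominates, under both models, the restriction of $\frac38\mu$ to regime $1$. This measure has mass at least $\frac38\cdot\frac34\ge\frac14$. For $x$ in regime $1$, Jensen's inequality gives
$$\sum_{k=1}^2\mathbb E_k\big[\|X_t-f_t(x)\|\,\big|\,X_{t-1}=x\big]\ge\sum_{k=1}^2\|sp^k-f_t(x)\|\ge s\zeta.$$
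There are at least $n/3$ even dates, so $R^{(1)}(f)+R^{(2)}(f)\ge s\zeta/12$.

On the other hand, $\mathbb E\|X_t-\lambda_t\|\le\mathbb E\sum_i\sqrt{\lambda_{i,t}}\le\sqrt{ds}$, so $R^{(k)}(\phi_k)\le s\zeta/48$. Every predictor thus has excess risk at least $s\zeta/48\ge cs$ under one of the two models.

**The data may not separate the models.** Let $\Omega_0$ be the event that the observed trajectory stays in regime $0$. The laws $\mathbb P_1$ and $\mathbb P_2$ coincide on $\Omega_0$ and give it mass at least $3/8$. For each outcome in $\Omega_0$, the predictor $\hat f$ fails under at least one model. The two failure probabilities therefore sum to at least $3/8$, which proves the first claim.

**Nondecreasing functions.** Suppose that $\tau>1+W$. Replace the ages by fixed labels $a=0,\dots,d-1$, and replace $a-1$ by $a$ in (7) and in the definition of $\phi_k$. Give weight zero to the products $a\ge2$, which then never sell. Take
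$$w^0=(W+\eta)e_0,\qquad w^1=We_0+\eta e_1,\qquad 0<\eta<\tau-1-W.$$
Then $p^1-p^0=(w^1-w^0)/(1+W+\eta)$. So (7) holds for $a\in\{0,1\}$ and small $\gamma$, and the functions $\phi_k$ are nondecreasing. The rest of the proof is unchanged. ∎

### 4.2 Role of the covariates

When $d\ge3$ and $W>0$, the interval $(\tau_c,1+W)$ is not empty. For $\tau$ in this interval, the two regimes above are created by the rotation. Indeed, if the covariates are frozen at any date, the noiseless market has a single equilibrium.

**Proposition 1.** *Let $\phi\in\Phi(\tau,W)$ with $\tau<1+W$. Fix $t$ and let $\Gamma=G_t^\phi$. The iterates of $\Gamma$ converge to the same fixed point from every $y\in\mathbb R_+^d$.*

*Proof.* Brouwer's theorem gives a fixed point $p$ in $\{y\ge0:\|y\|\le1\}$. Let $w$ and $w^*$ be the weights at $y$ and at $p$. Set $h=w-w^*$, $H=\sum_ih_i$ and $\kappa=\tau/(1+W)$. We have the identity
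$$\Gamma(y)-p=\frac{h-Hp}{1+\|w\|}.$$
Let $P=\{i:p_i>0\}$. For $i\notin P$, we have $w_i^*=0$, so $\Gamma_i(y)\le\kappa y_i$. These coordinates tend to zero geometrically.

Let $\|x\|_p^2=\sum_{i\in P}x_i^2/p_i$ and $H_P=\sum_{i\in P}h_i$. Then
$$\|h-Hp\|_p^2=\|h\|_p^2-2HH_P+H^2\|p\|\le\|h\|_p^2+(H-H_P)^2.$$
Hence $\|\Gamma(y)-p\|_p\le\kappa\big(\|y-p\|_p+\sum_{i\notin P}y_i\big)$. Since $\kappa<1$, the iterates converge to $p$. ∎

## 5 Conclusion

In the worst case over covariates and initial laws, the condition $\tau<1/3$ of [Gar20] can be replaced by $\tau<(1+W)/r$, and this constant cannot be raised. Without a lower bound on the weights, the threshold is $1$. For nondecreasing weight functions, it is $1+W$. For a finite class, the number of dates needed to reach an excess risk equal to a small fixed fraction of the demand $s$ is bounded as $s$ grows below the threshold. It can be exponential in $s$ above the threshold.

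We have not treated the critical values themselves. Our lower bound also uses a random initial state, and promotions that give almost all sales to one product. The threshold may be larger when individual market shares are capped.

## 6 Appendix

### 6.1 Exponential moment bound for Poisson vectors

The following bound is classical (see [Hou02]). We include a short proof. Let $\psi(x)=e^x-1-x$.

**Lemma 4.** *Let $Z$ have independent Poisson coordinates of total mean $\Lambda$, and let $g$ be $K$-Lipschitz on $\mathbb N^d$ for $\|\cdot\|$. For all real $u$,*
$$\log\mathbb E\,e^{u(g(Z)-\mathbb Eg(Z))}\le\Lambda\,\psi(K|u|).$$

*Proof.* Write $Z=\xi_1+\dots+\xi_m$, where the $\xi_k$ are independent Poisson vectors of mean $\mathbb EZ/m$. Given $\xi_1,\dots,\xi_{k-1}$, the $k$-th martingale increment of $g(Z)$ has the form $h(\xi_k)-\mathbb Eh(\xi_k)$, with $|h(\xi)|\le K\|\xi\|$.

We use $\log x\le x-1$ and $\psi(x)\le\psi(|x|)$. Since $\|\xi_k\|$ is Poisson of mean $\Lambda/m$, the conditional log-Laplace transform of this increment is at most
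$$\mathbb E\psi(uh(\xi_k))\le\mathbb E\psi(K|u|\,\|\xi_k\|)=\exp\Big(\frac\Lambda m\big(e^{K|u|}-1\big)\Big)-1-\frac{\Lambda K|u|}m.$$
We sum these $m$ bounds and let $m\to\infty$. ∎
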